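# Limits of Causal Ranking under Fake Followers in Social Learning Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

CausalRank scores the agents of a social learning network by the Perron vector of their pairwise causal influences, and simulations indicate that it resists fake followers. This paper determines how far that robustness extends, for two hypotheses and uninformative bots that obey the learning rule but choose whom to follow.

Under non-Bayesian learning, bots that no honest agent follows never affect the scores. Once the target follows a bot, $O(D^{-2})$ bots with tuned weights make it the top honest agent in any network whose agents have informativeness at least $D\le1$. This order is optimal in the worst case. On dense graphs with $K$ agents, informativeness bounded above and below, equal weights and one link into the bots, the number of bots needed to capture almost all of the honest score is the inverse factorial of $K$, up to an additive constant.

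Under adaptive learning, bots that no honest agent follows produce a phase transition. For equally informative agents with small enough weights, the scores are immune to any number of such bots below a critical steady-state confidence. Above it, any agent can be moved to the top. For forgetting factors up to $0.01$, the critical confidence lies between 94% and 95%.

## 1. Introduction

Rankings of influential accounts decide who is monitored and who is paid, so the accounts have a reason to game them. A cheap way to do so is to create fake followers. Kayaalp and Sayed (2026) proposed a ranking that appears to resist this. They measure the influence of one agent on another by freezing the first agent's belief in a social learning model. Their CausalRank algorithm then takes the Perron vector of the influence matrix. In their simulations, attaching uninformative bots to a target improves its rank by follower count, but leaves its CausalRank position essentially unchanged.

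These experiments do not show what an attacker could gain by arranging the bots well. We answer this question with explicit attacks and with lower bounds that cover every arrangement. Throughout, there are two hypotheses, and the bots have no information of their own and apply the prescribed update rule.

### 1.1 Contributions

- In Sec. 4, we prove that under non-Bayesian social learning (NBSL), bots that no honest agent follows leave the scores exactly unchanged.
- In Sec. 5.1, we show that any positive weight on a bot removes this protection. If every honest agent has informativeness at least $D\le1$, then $\lceil 9/D^2\rceil$ bots with tuned weights make the target the top honest agent, whatever the size of the network. For small $D$, some networks require $\Omega(D^{-2})$ bots when the weight on bots is small.
- In Sec. 5.1.1, we treat dense graphs with informativeness bounded above and below, equal weights, and one link from an honest agent to a bot. Let $n_K$ be the least integer with $n_K!\ge K$. For large $K$, no arrangement of $n_K-4$ or fewer bots changes an honest share by more than a constant factor. With $n_K+1$ bots, any target obtains a share of $1-e^{-\Omega(K)}$.
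- In Sec. 5.2, we study adaptive social learning (ASL) with bots that no honest agent follows. We bound their strength independently of their number. For equally informative agents with small enough weights, this yields a sharp transition in the agents' confidence. The transition lies between 94% and 95% when the forgetting factor is at most $0.01$. We do not determine its exact location.

### 1.2 Challenges for bounding the effect of fake followers

**Unbounded attacks.** An immunity result must cover bot networks of every size and shape. We use the fact that ASL bots must listen to honest agents in order to hold informative beliefs, and that doing so limits their influence on one another.

**Saturation.** Causal influence is a difference of probabilities. Confident agents are hard to move, so uncertain bots can influence each other more than honest agents do.

**Exponentially small influences.** In large dense NBSL networks, all influences between distinct honest agents are exponentially small. Additive perturbation bounds then say little about the Perron vector, and we need multiplicative ones.

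## 2. Related Work

**Causal ranking.** The closest work is Kayaalp and Sayed (2026), from which we take the influence formulas and the ranking. Their evidence on fake followers is experimental, and we know of no earlier theorem on manipulating CausalRank. Haddadan et al. (2026) study a different problem, the manipulation of product rankings under linear social influence. Describing the effect of a stubborn agent through a random walk is standard (Acemoglu et al., 2013).

**Sybil attacks.** Cheng and Friedman (2005) show that no nontrivial symmetric reputation function of a graph is Sybil-proof. In our setting, informativeness distinguishes bots from honest agents. Gyöngyi and Garcia-Molina (2005) and Adali et al. (2011) analyze link farms against PageRank. Hopcroft and Sheldon (2007) use hitting times as a defense, and Farach-Colton et al. (2018) study the cost of such attacks.

**Eigenvector localization.** A tightly linked group can capture an eigenvector ranking when its spectral radius exceeds that of the rest of the network (Lempel and Moran, 2000; Martin et al., 2014). We use this known mechanism. For adjacency-based rankings, a large enough clique always wins. Under ASL, by contrast, the spectral radius of a group of unfollowed bots has a ceiling.

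**Extremal random walks.** Aksoy et al. (2016) show that the largest ratio of stationary probabilities in a directed graph is factorial in its size. Our factorial construction and the matching shortest-path count are adapted from theirs.

**Notation.** We write $\sigma(x)=1/(1+e^{-x})$, $\rho(M)$ for the spectral radius, and $\|\cdot\|$ for the $\ell_1$ norm and its induced matrix norm. The relation $x\asymp y$ means that $x/y$ lies between two positive constants.

We use the Perron–Frobenius theorem and three standard facts about a nonnegative matrix $M$ (Berman and Plemmons, 1994). The radius $\rho(M)$ lies between the smallest and largest column sums. It is at least the radius of any principal submatrix. If $x>0$ and $c_1x\le Mx\le c_2x$, then $c_1\le\rho(M)\le c_2$.

## 3. Social Learning and Causal Ranking

### 3.1 Problem setting

A set $\mathcal H$ of $K\ge2$ honest agents decides between two hypotheses. Agent $k$ gives weight $P_{kj}$ to agent $j$, and *follows* $j$ if $P_{kj}>0$. The matrix $P$ is the transpose of the usual combination matrix. It is row-stochastic and irreducible, with at least one self-loop. Under the *averaging rule*, each agent weights all the agents it follows equally.

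The log-belief ratios in favor of the true hypothesis evolve as
$$
\boldsymbol\lambda_i=P(\gamma\boldsymbol\lambda_{i-1}+\beta\boldsymbol x_i),\qquad \gamma=1-\delta ,
$$
where $\boldsymbol x_i$ is the vector of private log-likelihood ratios. Its mean $d$ lists the agents' *informativeness*. The entries $d_k$ are finite KL divergences, not all zero. NBSL has $\delta=0$ and $\beta=1$ (Nedić et al., 2017; Lalitha et al., 2018). ASL has forgetting factor $\delta\in(0,1)$ and $\beta>0$ (Bordignon et al., 2021).

### 3.2 Causal effects

Let $Q$ be $P$ without row and column $m$, and let $d_{-m}$ be $d$ without entry $m$. Kayaalp and Sayed (2026, Secs. 3–5) show that the limiting mean log-belief ratio of agent $k\ne m$, before and after the belief of $m$ is frozen at the uniform distribution, is
$$
\lambda_k=\beta\sum_{t\ge1}\gamma^{t-1}(P^td)_k,\qquad
\widetilde\lambda_k^{(m)}=\beta\sum_{t\ge1}\gamma^{t-1}(Q^td_{-m})_k .
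$$
Their dose-independent influence of $m$ on $k$ is $N_{mk}=\sigma(\lambda_k)-\sigma(\widetilde\lambda^{(m)}_k)$. In NBSL, $\lambda_k=\infty$.

Let $X_t$ be the random walk with transition matrix $P$, and let $T_m=\min\{t\ge1:X_t=m\}$. In NBSL the formulas become
$$
\boxed{N_{mk}=\sigma(-\ell_{km}),\qquad \ell_{km}=\mathbb E_k\sum_{t=1}^{T_m-1}d_{X_t}.}\tag{1}
$$
Thus $\ell_{km}$ is the information that the walk collects on its way from $k$ to $m$.

In ASL, put $u=\beta d+\gamma\lambda$, so that $u>0$ and $\lambda=Pu$. The strong Markov property at $T_m$ gives
$$
\boxed{N_{mk}=\sigma(\lambda_k)-\sigma(\lambda_k-g_{km}u_m),\qquad g_{km}=\mathbb E_k\gamma^{T_m-1},}\tag{2}
$$
with $0\le g_{km}u_m\le\lambda_k$. Since $\sigma$ is concave on $[0,\infty)$,
$$
N_{mk}\le\frac{\sigma(\lambda_k)-1/2}{\lambda_k}\,g_{km}u_m .\tag{3}
$$

### 3.3 Ranking

Algorithm 1 of Kayaalp and Sayed (2026) puts the constant $1/2$ on the diagonal of the influence matrix. We keep this convention for both models. A constant diagonal does not affect eigenvectors, so we set $N_{mm}=0$. All entries of $N$ lie in $[0,1/2]$.

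A *score vector* is a vector $q\ge0$ with $\|q\|=1$ and $Nq=\rho q$, where $\rho=\rho(N)$. If there are several, our statements hold for all of them. The *share* of an honest agent $m$ is $q_m/\|q_{\mathcal H}\|$. We write $N^\circ$, $\rho^\circ$ and $q^\circ$ for the network without bots. All off-diagonal entries of $N^\circ$ are positive, so $\rho^\circ>0$ and $q^\circ$ is unique.

## 4. Follower-Inflation Attacks

**Definition 1 (Farm).** A farm is a set $\mathcal B$ of $n$ additional agents, called bots, with $d_b=0$. Their weights are arbitrary, provided that every bot has a directed path to $\mathcal H$. An honest agent $k$ may move a *follow-back* fraction $\epsilon_k<1$ of its weight to bots, scaling its other weights by $1-\epsilon_k$. The farm is *passive* if all $\epsilon_k$ are zero.

Formulas (1)–(3) come from the linear recursion and remain valid in the enlarged network, with $\sigma(-\infty)=0$. The attacker wants to promote an honest *target* $a$. An attacker who owns the target's account can supply a follow-back without anyone's help.

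In a *ring farm* with parameter $\eta$, the bots form a directed cycle. Each gives weight $\eta$ to $a$ and $1-\eta$ to the next bot.

**Lemma 1 (Passive farms).** *For a passive farm, let $N_{\mathcal B}$ be the block of influences among bots, and let $\rho_{\mathcal B}=\rho(N_{\mathcal B})$.*

*(a) If $\rho_{\mathcal B}<\rho^\circ$, the only score vector is $(q^\circ,0)$.*

*(b) If $\rho_{\mathcal B}>\rho^\circ$, then $\rho=\rho_{\mathcal B}$ and $q_{\mathcal B}\neq0$.*

*(c) In NBSL, $\rho_{\mathcal B}=0$, so no passive farm changes the scores.*

**Proof.** A walk started in $\mathcal H$ stays there, so
$$
N=\begin{pmatrix}N^\circ&N_{\mathcal{HB}}\\0&N_{\mathcal B}\end{pmatrix}.
$$
In case (a), the equation $N_{\mathcal B}q_{\mathcal B}=\rho^\circ q_{\mathcal B}$ forces $q_{\mathcal B}=0$. In case (b), $q_{\mathcal B}=0$ would make $\rho_{\mathcal B}$ an eigenvalue of $N^\circ$.

For (c), take distinct bots $k$ and $m$. If some path from $k$ to $\mathcal H$ avoids $m$, then $\ell_{km}=\infty$. Hence $N_{mk}>0$ implies that $m$ is strictly closer to $\mathcal H$ than $k$ is. It follows that $N_{\mathcal B}$ is nilpotent. ∎

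Part (c) gives an exact form of the robustness observed by Kayaalp and Sayed (2026). We now examine its two hypotheses, that the farm is passive and that $\delta=0$.

## 5. Theoretical Results

### 5.1 Non-Bayesian Social Learning

**Theorem 1 (Arbitrary networks).** *Consider NBSL, and let $0<D\le1$.*

*(a) Suppose that $d_k\ge D$ for all honest agents. Fix a target $a$, an integer $n\ge9/D^2$, and any follow-back weights that are not all zero. A ring farm of $n$ bots with sufficiently small $\eta$ gives $q_a>q_m$ for every other honest agent $m$.*

*(b) There is an absolute constant $c>0$ with the following property. For every sufficiently small $D$, there are an honest network with all $d_k=D$, a target, and $\epsilon>0$ such that no farm with $n\le c/D^2$ and all $\epsilon_k\le\epsilon$ makes the target first among the honest agents.*

**Proof.** See Appendix A. ∎

The network in (a) is strongly connected, as Kayaalp and Sayed (2026) assume. The number of bots does not depend on $K$ or on how small the follow-back is.

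#### 5.1.1 Special case: dense networks under the averaging rule

The attack above tunes $\eta$. A platform may instead derive all weights from follower lists by the averaging rule.

Call the honest graph *$\alpha$-dense* if, for every ordered pair $(k,m)$ including $k=m$, at least $\alpha K$ agents are followed by $k$ and follow $m$. An Erdős–Rényi graph with fixed edge probability $p$ has this property with high probability for any $\alpha<p^2$. Let
$$
n_K=\min\{n:n!\ge K\}\sim\frac{\ln K}{\ln\ln K}.
$$

**Theorem 2 (Inverse-factorial threshold).** *Consider NBSL on an $\alpha$-dense graph with $0<d_{\min}\le d_k\le d_{\max}$. Suppose that all agents and bots use the averaging rule, that the enlarged network is strongly connected, and that its only link from $\mathcal H$ to $\mathcal B$ starts at an agent $z$. There are constants $c,C>0$, depending only on $\alpha,d_{\min},d_{\max}$, such that the following hold for all large $K$.*

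*(a) If $n\le n_K-4$, every honest agent $m$ has a share between $q^\circ_m/C$ and $Cq^\circ_m$.*

*(b) For every target $a$ and every $z$, including $z=a$, some farm of $n_K+1$ bots gives $a$ a share of at least $1-e^{-cK}$.*

**Proof.** See Appendix B. ∎

Three observations follow.

- At least half of the agents start with a share of at most $2/K$. Five additional bots separate keeping a share of $O(1/K)$ from obtaining almost everything.
- The attack in (b) gives the target only one new follower.
- Under the same attack, network eigenvector centrality, normalized over honest agents, changes by a factor $1+O(1/K)$ (Appendix B). In this setting CausalRank is more fragile than both follower counts and centrality.

### 5.2 Adaptive Social Learning

With forgetting, passive bots can influence one another in cycles. Their block $N_{\mathcal B}$ depends on the honest network only through the values $u_j$ of the honest agents they follow.

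Fix $\delta$. Let $F(U)$ be the supremum of $\rho_{\mathcal B}$ over all honest networks and all passive farms, of any size, that follow only honest agents with $u_j\le U$. The function $F$ is nondecreasing. The next lemma shows that it is finite.

**Lemma 2 (Ceiling on the strength of a farm).**
$$
\boxed{\delta F(U)\le\gamma\,\Psi(U),\qquad \Psi(U)=\max_{0\le x\le U}\Big(1-\frac xU\Big)\Big(\sigma(x)-\frac12\Big).}\tag{4}
$$

**Proof.** Start the walk at a bot $k$, and let $\tau$ be its entrance time in $\mathcal H$. Since bots are uninformative,
$$
0<\lambda_k=\mathbb E_k[\gamma^{\tau-1}u_{X_\tau}]\le U\,\mathbb E_k\gamma^{\tau-1}.
$$
Distinct bots are first visited at distinct times, all before $\tau$. Therefore
$$
\sum_{m\in\mathcal B\setminus\{k\}}g_{km}\le\mathbb E_k\sum_{t=1}^{\tau-1}\gamma^{t-1}
=\frac{1-\mathbb E_k\gamma^{\tau-1}}\delta\le\frac{1-\lambda_k/U}\delta .
$$
Bots have $u_m=\gamma\lambda_m$, so (3) gives $N_{mk}\lambda_k/\lambda_m\le\gamma(\sigma(\lambda_k)-\frac12)g_{km}$. The matrix with entries $N_{mk}\lambda_k/\lambda_m$ is similar to $N_{\mathcal B}$, and its column sums are at most $\gamma\Psi(U)/\delta$. ∎

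We compare this ceiling with $\rho^\circ$ for networks that spread their attention widely.

**Proposition 1 (Criterion for immunity).** *Fix $\delta\in(0,1)$, $L>0$ and $0<U_-\le U_+$. Consider honest networks with*
$$
P_{kj}\le\omega,\qquad|\lambda_k-L|\le\omega,\qquad U_-\le u_k\le U_+\qquad\text{for all }k,j.
$$
*Then $\rho^\circ=L\sigma'(L)/\delta+O(\omega)$, and the following hold for all sufficiently small $\omega$.*

*(a) If $\delta F(U_+)<L\sigma'(L)$, no passive farm changes the scores.*

*(b) If $\delta F(U_-)>L\sigma'(L)$, then for every target $a$ some passive farm gives*
$$
q_m=O(\omega)\,q_a\ \ \text{for honest }m\ne a,\qquad q_b<q_a\ \ \text{for all bots }b .\tag{5}
$$
*The size of this farm and all constants depend only on $\delta,L,U_-,U_+$.*

**Proof.** See Appendix C. ∎

If all honest agents have informativeness $D$, then $\lambda_k=u_k=L=\beta D/\delta$ and the two conditions meet. We call $\mu=\sigma(L)$ the *confidence* of the network. It is the steady-state belief in the truth as defined by Kayaalp and Sayed (2026).

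**Theorem 3 (Critical confidence).** *Consider ASL with equally informative honest agents whose weights are all at most $\omega$. For every $\delta\in(0,1)$ there is a number $\mu_c(\delta)\in[0.94,1)$ such that the following hold whenever $\mu\ne\mu_c(\delta)$ and $\omega\le\omega_0$, for some $\omega_0=\omega_0(\delta,\mu)>0$.*

*(a) If $\mu<\mu_c(\delta)$, no passive farm of any size changes the scores. For $\mu\le0.94$, one may take $\omega_0=\delta/50$.*

*(b) If $\mu>\mu_c(\delta)$, every target can be made first, in the sense of (5), by a passive farm whose size depends only on $\delta$ and $\mu$.*

*(c) Suppose that $\delta\le0.01$ and $\mu>0.95$, and put $\kappa=L\sigma'(L)/\delta$. A passive ring farm of $1+\lceil40\kappa\rceil$ bots achieves (5). No passive farm of at most $1+\kappa$ bots changes the scores.*

*Moreover, $\mu_c(\delta)\le0.96$ for $\delta\le0.1$, and*
$$
\boxed{0.94\le\mu_c(\delta)\le0.95\qquad\text{for }\delta\le0.01 .}
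$$

**Proof.** See Appendix D. ∎

The theorem has the following consequences for networks with small enough weights.

- Better learning makes the ranking easier to attack, since $\kappa$ decreases with $\mu$ in the range of (c). For $\beta=1$, $\delta=0.01$ and $D=0.18$, two bots suffice.
- The immunity in Lemma 1(c) does not extend to small positive $\delta$. For fixed $\beta$ and $D$, the confidence tends to one as $\delta\to0$.

**Remark 1 (Strong connectivity).** For $\delta>0$, the matrix $N$ is continuous in the weights, so limits of score vectors are score vectors. For a fixed network and farm, conclusions (a) and (b) therefore hold approximately when a small follow-back makes the network strongly connected.

**Remark 2 (A repair for passive farms).** Suppose that influence is measured on the log-belief scale, as $g_{km}u_m$. The proof of Lemma 2 then gives $\delta\rho_{\mathcal B}\le\gamma U/4$. For equally informative agents, (12) below gives $\delta\rho^\circ\ge L(1-\omega/\delta)$. This variant is thus immune to all passive farms at every confidence, provided that $\omega\le3\delta/4$.

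## 6. Conclusion

We determined the limits of the robustness of CausalRank to uninformative bots, for two hypotheses. Under NBSL, the ranking is exactly immune as long as no honest agent follows a bot. Otherwise, we obtained matching bounds on the number of bots needed, in the worst case over networks and on dense graphs. Under ASL with equal informativeness and small weights, immunity to passive farms ends at a critical confidence.

The exact critical confidence remains open. It would follow if ring farms were shown to attain $F$. Sharp thresholds for sparse networks and for more than two hypotheses are also open.

## Appendix A. Proof of Theorem 1

We first bound the honest influence on any agent or bot $k$. Order the honest agents $m\ne k$ by their hitting times $T_m$. Before reaching the $(j+1)$-th of them, the walk collects information at least $jD$. The function $\sigma(-x)$ is convex on $[0,\infty)$, so Jensen's inequality gives, for every farm,
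$$
\sum_{m\in\mathcal H}N_{mk}\le\sum_{j\ge0}\sigma(-jD)\le\frac12+\frac{\ln2}D\le\frac{1.2}D .\tag{6}
$$

**Part (a).** Let $V$ be the expected information collected from $a$, counting $d_a$, until the walk enters the farm. It is finite and does not depend on $\eta$. Let $M$ be the largest $\ell_{km}$ over distinct bots, which is finite by strong connectivity.

A walk from one bot leaves the ring before reaching a given other bot with probability at most $n\eta$. Hence $M\le n\eta(V+M)$, and $M\to0$ as $\eta\to0$. All off-diagonal entries of $N_{\mathcal B}$ therefore tend to $1/2$. Since $(n-1)/2\ge4/D^2$, we have $\rho\ge3.9/D^2$ for small $\eta$.

Put $x=\|q_{\mathcal H}\|$. Summing the honest rows of $\rho q=Nq$ and using (6) gives
$$
x\le\frac{1.2}{D\rho}<0.31D<\frac{1-e^{-D}}2 .
$$
Every path from a bot $b$ to $\mathcal H$ enters at $a$. Hence $N_{ab}=1/2$, and $N_{mb}\le\sigma(-D)$ for honest $m\ne a$. It follows that
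$$
2\rho(q_a-q_m)\ge(1-x)\tanh(D/2)-x .
$$
The right side is positive exactly when $x<(1-e^{-D})/2$.

**Part (b).** Let $J=\lfloor1/D\rfloor$, and take honest agents $a,w_0,\dots,w_J$. Agent $a$ follows only $w_0$, and $w_j$ follows only $w_{j+1}$ for $j<J$. Agent $w_J$ gives weight $\epsilon$ to itself, $\epsilon$ to $a$, and the rest to $w_0$.

Bots carry no information, so $\ell_{km}$ for honest $k,m$ can be computed from the walk watched only on $\mathcal H$. As $\epsilon\to0$, its transition matrix converges, uniformly over farms, to the deterministic motion $a\to w_0\to\dots\to w_J\to w_0$. For small $\epsilon$ and all $i\ne j$, we thus have
$$
\ell_{aw_0}\le D,\qquad\ell_{aw_j}\le2,\qquad N_{w_jw_i}\ge\tfrac14,\qquad\sum_jN_{aw_j}\le\tfrac D4 .
$$
In particular, $\rho\ge1/4$.

For a bot $b$, the strong Markov property gives $\ell_{bw_j}\le\ell_{ba}+D+\ell_{aw_j}$. Since $\ln\sigma$ is 1-Lipschitz,
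$$
N_{w_0b}\ge e^{-2D}N_{ab},\qquad N_{w_jb}\ge e^{-3}N_{ab}.
$$

Suppose that $q_a\ge q_{w_j}$ for all $j$, and put $y=\sum_bN_{ab}q_b$. Then $q_a>0$, since otherwise $q_{\mathcal H}=0$ and $\rho q_a=y>0$. Row $a$ of $\rho q=Nq$ gives $\rho q_a\le y+D\rho q_a$, so $y\ge(1-D)\rho q_a$. Row $w_j$ then gives $q_{w_j}\ge e^{-3}(1-D)q_a$. Finally, row $w_0$ gives
$$
\rho q_a\ge\rho q_{w_0}\ge(1-D)\Big(e^{-2D}\rho+\frac{J}{4e^3}\Big)q_a .
$$
Since $1-(1-D)e^{-2D}\le3D$, we obtain $\rho\ge(1-D)J/(12e^3D)$. On the other hand, (6) gives $\rho\le1.2/D+n/2$. For small $D$, these inequalities force $n>c/D^2$. ∎

## Appendix B. Proof of Theorem 2

Constants depend only on $\alpha,d_{\min},d_{\max}$ and may change from line to line.

**Influence among honest agents.** Let $P$ be the original honest matrix, and let $P'$ be the transition matrix of the enlarged walk watched only on $\mathcal H$. They differ only in row $z$, where $P'_{z\cdot}=(1-\epsilon_z)P_{z\cdot}+\epsilon_z\nu$ for a probability vector $\nu$. Here $1/(K+1)\le\epsilon_z\le1/(\alpha K)$. By density, both $W=P$ and $W=P'$ satisfy
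$$
W_{kj}\le\frac2{\alpha K},\qquad(W^2)_{kj}\ge\frac\alpha{4K}.\tag{7}
$$

Fix an honest $m$. For every honest $k$, including $m$, let $h_k$ be the expectation in (1) under $W$. By (7), $\mathbb E_kT_m\asymp K$, so $h_k\asymp K$.

We have $h=W_0(d+h)$, where $W_0$ is $W$ with column $m$ set to zero. Hence $h=Wh+O(1)=W^2h+O(1)$ entrywise. By (7), $W^2$ contracts the oscillation $\max h-\min h$ by a factor $1-\alpha/4$. The oscillation of $h$ is therefore $O(1)$.

Now let $h$ and $h'$ correspond to $P$ and $P'$. Then
$$
h'-h=\sum_{t\ge0}(P_0')^t(P'_0-P_0)(d+h).
$$
The vector $(P'_0-P_0)(d+h)$ is supported on $z$ and has size $O(\epsilon_zK)=O(1)$. Also, under $P'$,
$$
\sum_{t\ge0}\big((P'_0)^t\big)_{kz}\le1+\frac{2}{\alpha K}\,\mathbb E_kT_m=O(1).
$$
Thus $h'-h=O(1)$. Setting $\phi_m=e^{-h_m}$, we conclude that for every farm and all distinct honest $m,k$,
$$
N_{mk}\asymp N^\circ_{mk}\asymp\phi_m,\qquad e^{-CK}\le\phi_m\le e^{-cK}.\tag{8}
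$$
In particular, $e^{-CK}\le\rho\le K+n$.

**Part (a).** A walk from an honest agent enters the farm at time 1 with probability at most $1/(\alpha K)$. It first enters at any given later time with probability at most $(\alpha K)^{-2}$, because it must step to $z$ and then to the bot. Hence
$$
\ell_{kb}\ge cK^2\qquad(k\in\mathcal H,\ b\in\mathcal B).\tag{9}
$$

From a bot $b$, take a shortest path $b=w_i,w_{i-1},\dots,w_1$ toward $\mathcal H$, where $w_j$ is at distance $j$. For $j\ge2$, bot $w_j$ follows no honest agent and none of $w_1,\dots,w_{j-2}$. It therefore follows at most $n-j+2$ accounts. Bot $w_1$ steps into $\mathcal H$ with probability at least $1/(n+1)$. So the walk from $b$ reaches $\mathcal H$ before returning to $b$ with probability at least $1/(n+1)!$.

Consider a closed sequence of bots $b_0,\dots,b_j=b_0$ with consecutive terms distinct. The sum $\sum_i\ell_{b_ib_{i+1}}$ is the expected information collected by a walk that visits them in turn. This is at least the information collected up to the first return to $b_0$, which by (9) is at least $cK^2/(n+1)!$.

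Every sequence of $n+1$ bots contains a closed subsequence, and $N_{mk}\le e^{-\ell_{km}}$. Therefore
$$
\|N_{\mathcal B}^n\|\le n^n\exp\big(-cK^2/(n+1)!\big).
$$
If $n\le n_K-4$, then $(n+2)!\le(n_K-2)!<K/(n_K-1)$, so $K^2/(n+1)!\ge nK(n_K-1)$. Since $\rho\ge e^{-CK}$ and $n_K\to\infty$, we get $\|(N_{\mathcal B}/\rho)^n\|\le1/2$ for large $K$.

Iterate the equation $\rho q_{\mathcal B}=N_{\mathcal B}q_{\mathcal B}+N_{\mathcal{BH}}q_{\mathcal H}$ for $n$ steps. Using (9) and $n=O(\ln K)$,
$$
\|q_{\mathcal B}\|\le2\sum_{j=1}^{n}\Big(\frac n\rho\Big)^je^{-cK^2}\|q_{\mathcal H}\|\le e^{-cK^2/2}\|q_{\mathcal H}\|.\tag{10}
$$

Rescale $q$ so that $\|q_{\mathcal H}\|=1$. For honest $j\ne m$, we have $1-q_m\ge q_j\ge N_{jm}q_m/\rho$, which implies $1-q_m\ge e^{-CK}$. The contribution of the bots to row $m$ is thus negligible by (10), and (8) gives
$$
\rho q_m\asymp\phi_m(1-q_m)\asymp(N^\circ q_{\mathcal H})_m .
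$$
Since $q_{\mathcal H}>0$, this implies $\rho\asymp\rho^\circ$. We also have $\rho^\circ q_m^\circ\asymp\phi_m(1-q^\circ_m)$. Hence $q_m/(1-q_m)\asymp q^\circ_m/(1-q^\circ_m)$, and so $q_m\asymp q^\circ_m$.

**Part (b).** Take $n=n_K+1$ bots $b_1,\dots,b_n$, and write $b_{n+1}=a$. Bot $b_j$ follows $b_1,\dots,b_{j+1}$, and $z$ follows $b_1$.

Let $p_j$ be the probability of reaching $a$ before $b_1$ from $b_j$. Then $p_1=0$, $p_{n+1}=1$, and $(j+1)p_j=\sum_{i\le j+1}p_i$ for $2\le j\le n$. These equations give
$$
p_3-p_2=p_2,\qquad p_{j+1}-p_j=j(p_j-p_{j-1})\quad(3\le j\le n).
$$
Thus $p_2\le2/n!\le2/(nK)$.

From any honest agent, the walk is at $b_1$ three steps later with probability at least $c/K^2$. Since $b_1$ is the only entrance to the farm, $\ell_{ab_1}=O(K^2)$. Consequently,
$$
\ell_{b_1b_2}=0,\qquad\ell_{b_2b_1}=p_2(d_a+\ell_{ab_1})=O(K/n)=o(K).
$$
It follows that $\rho\ge\sqrt{N_{b_1b_2}N_{b_2b_1}}=e^{-o(K)}$.

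For honest $m\ne a$, every entry in row $m$ of $N$ is at most $e^{-cK}$. For honest columns this is (8), and for bot columns it follows from $\ell_{bm}\ge\ell_{am}$. With $\|q\|=1$, we get $q_m\le e^{-cK}/\rho\le e^{-cK/2}$.

Hence $q_a+\|q_{\mathcal B}\|\ge1/2$ for large $K$. Since $N_{ab}=1/2$ for all bots, $\|q_{\mathcal B}\|\le2\rho q_a$. Thus $q_a\ge1/(2+4K+4n)$, and the share of $a$ is at least $1-e^{-cK/3}$. ∎

**Network centrality.** The centralities normalized over $\mathcal H$, before and after the attack, are the stationary laws $v$ and $v'$ of $P$ and $P'$. By (7), $\|v'P-v'\|\le2\epsilon_zv'_z=O(K^{-2})$. Contraction of $P^2$ gives $\|v'-v\|=O(K^{-2})$. Since $v_m\ge\alpha/(4K)$, we obtain $v'_m/v_m=1+O(1/K)$.

## Appendix C. Proof of Proposition 1

**The honest block.** For honest $k$ and $m$, we have $g_{km}\le\sum_t\gamma^{t-1}(P^t)_{km}\le\omega/\delta$. Also,
$$
\sum_{m\ne k}g_{km}u_m=\sum_{t\ge1}\gamma^{t-1}\,\mathbb E_k\big[u_{X_t}\mathbf 1\{X_t\notin\{X_0,\dots,X_{t-1}\}\}\big].\tag{11}
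$$
The excluded event has probability at most $t\omega$, and $\mathbb E_ku_{X_t}=(P^{t-1}\lambda)_k=L+O(\omega)$. So (11) equals $L/\delta+O(\omega)$. The same identity with $u$ replaced by the all-ones vector gives
$$
\frac{1-\omega/\delta}\delta\le\sum_{m\ne k}g_{km}\le\frac1\delta .\tag{12}
$$

By (2), $N^\circ_{mk}=(\sigma'(L)+O(\omega))g_{km}u_m$ for $m\neq k$. Thus the entries of $N^\circ$ are $O(\omega)$, and every column sum is $L\sigma'(L)/\delta+O(\omega)$. This proves the formula for $\rho^\circ$. Part (a) follows from Lemma 1(a).

**A farm that follows only the target.** For (b), the definition of $F(U_-)$ provides a passive farm, attached to some network, with
$$
\rho_{\mathcal B}\ge L\sigma'(L)/\delta+\xi\quad\text{for a fixed }\xi>0 .\tag{13}
$$
It follows honest agents with values $0<u_j\le U_-\le u_a$.

We transfer it to the given network. Add a bot $b^\star$ that gives weight $\eta$ to $a$ and $1-\eta$ to itself. Then $u_{b^\star}=\gamma\eta u_a/(\delta+\gamma\eta)$, which is below all these values $u_j$ for small $\eta$. Replace each link to an honest agent $j$ by links to $a$ and $b^\star$ with the same total weight and with mean value $u_j$.

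The old bots keep their values of $\lambda$ and $g$. Their block is therefore a principal submatrix of the new $N_{\mathcal B}$, and (13) still holds.

**The scores.** We show that (5) holds for every passive farm that satisfies (13) and follows no honest agent other than $a$. For small $\omega$, Lemma 1(b) gives $\rho=\rho_{\mathcal B}$ and $q_{\mathcal B}\ne0$.

Every bot has $\lambda_b=g_{ba}u_a$, so $N_{ab}=\sigma(\lambda_b)-1/2>0$. Put $y=\sum_bN_{ab}q_b>0$, and note that $\rho q_a\ge y$.

For honest $m\ne a$, we have $g_{bm}=\gamma g_{ba}g_{am}$. By (3),
$$
N_{mb}\le(U_+/U_-)\,g_{am}N_{ab}.
$$
The bots therefore contribute $O(\omega)y$ to row $m$ of $Nq$. By (12), they contribute $O(y)$ to all honest rows together.

Summing the honest rows and using (13) gives $(\xi-O(\omega))\|q_{\mathcal H}\|\le O(y)$, so $\|q_{\mathcal H}\|=O(y)$. Row $m$ now gives
$$
\rho q_m\le O(\omega)\|q_{\mathcal H}\|+O(\omega)y=O(\omega)\,\rho q_a .
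$$

Finally, for bots $b$ and $k$ we have $N_{bk}\le\sigma(\lambda_k)-1/2=N_{ak}$, and $N_{bb}=0$. Hence $\rho q_b\le y-N_{ab}q_b\le\rho q_a-N_{ab}q_b$. Since $q_a>0$, this implies $q_b<q_a$. ∎

## Appendix D. Proof of Theorem 3

We apply Proposition 1 with $U_-=U_+=L$, and determine the sign of
$$
G(L)=\delta F(L)-L\sigma'(L).
$$

**Low confidence.** Substituting $x=\theta L$ in (4) gives
$$
\frac{\Psi(L)}{L\sigma'(L)}=\max_{0\le\theta\le1}\,(1-\theta)\int_0^\theta\frac{\cosh^2(L/2)}{\cosh^2(Ls/2)}\,ds .
$$
The integrand is nondecreasing in $L$, and hence so is the ratio.

Let $L_0=\ln(47/3)$, so that $\sigma(L_0)=0.94$ and $L_0\sigma'(L_0)>0.15518$. The tangent to $\sigma$ at $\ln3$ gives $\sigma(x)-\frac12\le\frac3{16}(x+c_0)$ for $x\ge0$, where $c_0=\frac43-\ln3$. Therefore
$$
\Psi(L_0)\le\frac3{16}\cdot\frac{(L_0+c_0)^2}{4L_0}<0.15193 .
$$
By Lemma 2,
$$
\delta F(L)\le\Psi(L)<0.98\,L\sigma'(L)\qquad\text{for }0<L\le L_0.\tag{14}
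$$

Concavity of $\sigma$ gives $N^\circ_{mk}\ge L\sigma'(L)g_{km}$ for $m\ne k$. By (12), $\delta\rho^\circ\ge0.98\,L\sigma'(L)$ when $\omega\le\delta/50$. Together with (14) and Lemma 1(a), this proves the explicit claim in (a).

**Ring farms.** Let $L>\ln3$, and take a passive ring farm with
$$
\theta=\frac{\ln3}L,\qquad\eta=\frac{\theta\delta}{1-\gamma\theta},\qquad r=\gamma(1-\eta).
$$
Then $r\le e^{-\delta}$ and
$$
1-r=\frac\delta{1-\gamma\theta}\le\frac\delta{1-\theta},\qquad\frac{\delta r}{1-r}=\gamma(1-\theta).
$$
Every bot has $\lambda_b=\eta L/(1-r)=\ln3$. If bot $m$ is $j$ steps ahead of bot $k$, then $g_{km}u_m=r^j\ln3$. The block $N_{\mathcal B}$ is circulant, so
$$
\rho_{\mathcal B}=\sum_{j=1}^{n-1}f(r^j),\qquad f(p)=\sigma(\ln3)-\sigma((1-p)\ln3).
$$

On $[0,\ln3]$ we have $\sigma'\ge3/16$, so $\sigma'''=\sigma'(1-6\sigma')<0$. Hence
$$
\frac{f(p)}p=\ln3\int_0^1\sigma'((1-tp)\ln3)\,dt
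$$
is concave on $[0,1]$. Its endpoint values are $\frac3{16}\ln3$ and $\frac14$, which gives $f(p)\ge0.2059\,p+0.044\,p^2$. Summing the two geometric series,
$$
\delta\rho_{\mathcal B}\ge\big(1-e^{-\delta(n-1)}\big)\,\gamma(1-\theta)\Big(0.2059+0.044\,\frac r{1+r}\Big).\tag{15}
$$

**The threshold.** By (14), $G<0$ on $(0,L_0]$. On $[2,\infty)$, the function $L\sigma'(L)$ decreases strictly to zero, while $F$ is nondecreasing and, by (15), positive. So $G$ is strictly increasing there and eventually positive.

There is thus a finite $L_c\ge L_0$ with $G<0$ below it and $G>0$ above it. With $\mu_c(\delta)=\sigma(L_c)$, Proposition 1 gives (a) and (b).

**Numerical bounds.** Suppose that $\delta\le0.1$ and $L=\ln24$, which corresponds to $\mu=0.96$. Then $1-\theta\ge0.654$ and $r\ge0.847$. Letting $n\to\infty$ in (15) gives $\delta F(L)\ge0.133$, while $L\sigma'(L)<0.123$. Hence $\mu_c(\delta)\le0.96$.

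Suppose that $\delta\le0.01$ and $L\ge\ln19$, which corresponds to $\mu\ge0.95$. Then $1-\theta\ge0.6268$ and $r\ge0.984$, so
$$
\delta\rho_{\mathcal B}\ge0.141\big(1-e^{-\delta(n-1)}\big),\qquad L\sigma'(L)\le0.0475\ln19<0.14 .\tag{16}
$$
Letting $n\to\infty$ gives $\mu_c(\delta)\le0.95$.

**Part (c).** Put $x=\delta\kappa=L\sigma'(L)\in(0,0.14)$, and take $n=1+\lceil40\kappa\rceil$. By (16), $\delta\rho_{\mathcal B}\ge0.141(1-e^{-40x})$. The function $0.141(1-e^{-40x})-x$ is concave, vanishes at zero and is positive at $0.14$. It is therefore positive at our $x$. So the ring satisfies (13), and Appendix C gives (5).

Conversely, if $n\le1+\kappa$, then $\rho_{\mathcal B}\le(n-1)/2\le\kappa/2$. This is less than $\rho^\circ=\kappa+O(\omega)$ for small $\omega$, and Lemma 1(a) applies. ∎
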